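# The Dominant Aligned Subspace in the Long Run: $s$ Step Sizes, $2s$ Hessian Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a training loss is often carried by a few Hessian eigenvectors. AliAhmad and Shukla call their span the dominant aligned subspace (DAS), observe that its size depends on the line search, and ask whether the concentration survives in large models. We show that, in the long run, the step sizes alone force concentration on a few spectral bands.

Consider full-batch gradient descent with sufficient decrease on a loss that is bounded below and has a bounded, Lipschitz Hessian. Suppose the step sizes take $s$ values, in any order. Then, at all but $O(T/\log T)$ of the first $T$ iterations, a fraction $1-\varepsilon$ of the gradient energy lies in $2s$ intervals of the Hessian spectrum, each of length $\varepsilon$ times a fixed curvature scale. The number of parameters does not enter the bound. Armijo backtracking attains both the count $2s$ and the rate $T/\log T$.

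For analytic losses, such as those of tanh physics-informed networks, and bounded iterates, the intervals can be narrowed to relative width $\varepsilon$ on a set of iterations of density one, even at a degenerate limit. Suppose also that the limit is a Polyak–Łojasiewicz minimizer whose nonzero Hessian eigenvalues are simple, with condition number $\kappa$. Then backtracking by halving has DAS dimension at most $2\log_2\kappa+4$ outside $O(\log T)$ iterations, which is sharp up to an additive $3$.

## 1. Introduction

A neural network with parameters $\theta\in\mathbb R^p$ is trained by minimizing a loss $\mathcal L(\theta)$. For a physics-informed neural network (PINN), this loss is a sum of squared residuals. It is nonconvex, and its Hessian eigenvalues span many orders of magnitude. Gradient descent (GD) uses the update
$$\theta_{t+1}=\theta_t-\alpha_tg_t,\qquad g_t=\nabla\mathcal L(\theta_t),$$
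where $\alpha_t$ is fixed or chosen by a line search.

The gradient has $p$ components in the eigenbasis of $H_t=\nabla^2\mathcal L(\theta_t)$, but experiments often find that few of them matter. Gur-Ari et al. (2018) located these components at the top of the spectrum. Song et al. (2025) showed that updates confined to the top eigenvectors can nevertheless fail to train.

AliAhmad and Shukla (2026) instead rank eigenvectors by the gradient energy they carry. Along unrestricted GD trajectories, they find a small aligned subspace drawn from both ends of the spectrum, with a size that changes with the line search. Their convergence theory places no bound on this size. They ask whether the concentration persists at scale, how small the subspace can be, and whether spectral blocks should replace individual eigenvectors.

**Related work.** For positive definite quadratics, Akaike (1959) treated the normalized gradient as a probability measure on the spectrum and proved that exact line search drives it to two atoms. Pronzato et al. (2006) extended this to a family of step rules and to Hilbert spaces. Chehab et al. (2026) study relaxed steps as a shifted power method. The number $2s$ already appears in Forsythe (1968), where it bounds the number of eigenvectors in a limiting direction of the optimum $s$-step gradient method on a quadratic.

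For nonquadratic losses, the closest result is that of Bégout et al. (2026). They prove alignment with a Hessian eigenvector for gradient flow and constant-step GD near a nondegenerate minimizer with simple spectrum. Ben Arous et al. (2023) prove alignment of stochastic gradient iterates with outlier eigenspaces for Gaussian-mixture tasks, and Deng et al. (2026) give step-size conditions for spurious alignment. Our treatment of degenerate limits builds on Kurdyka et al. (2000) and Choi and Hung (2024), as detailed in Appendix B.4.

In this work we allow a general smooth loss and an arbitrary order of the step sizes. The mechanism is the following. While the Hessian is nearly constant, GD multiplies the component at eigenvalue $\lambda$ by $q(\lambda)=\prod_t(1-\alpha_t\lambda)$. It is classical that $\log|q|$ is strictly concave between consecutive roots. Among three separated eigenvalues in one gap between roots, the middle one therefore eventually dominates one of the other two. Each inner gap can retain two bands and each outer gap one, which gives $2s$.

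## 2. Motivation

This mechanism leads to four results: (1) a dimension-free bound on the number of occupied bands, for smooth losses whose Hessian drifts slowly along the trajectory; (2) for analytic losses and bounded descent trajectories, a refinement showing that the gradient eventually occupies at most one narrow band inside the near-zero bulk; (3) a bound on the DAS dimension itself at Polyak–Łojasiewicz minimizers with simple nonzero spectrum; and (4) examples, all using ordinary backtracking, which show that the count and the rate are optimal and that smoothness cannot replace analyticity.

## 3. Mathematical Preliminaries

### 3.1 Gradient–Hessian Alignment

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of a symmetric matrix $H$, and let $g\ne0$. The gradient-energy scores are
$$a_i=\frac{(g^\top v_i)^2}{\|g\|^2}.$$
A set $S\subset\mathbb R$ *carries* the energy $\sum_{\lambda_i\in S}a_i$. Following AliAhmad and Shukla (2026), the *DAS dimension* $k_t$ at threshold $\tau$ is the least number of scores of $(H_t,g_t)$ whose sum is at least $\tau$.

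### 3.2 Spectral Bands

Fix a curvature scale $\Lambda$, specified in Assumption 1 below. Iteration $t$ is *$(k,\varepsilon)$-concentrated* if $g_t=0$, or if at most $k$ intervals of length at most $\varepsilon\Lambda$ carry energy at least $1-\varepsilon$ for $(H_t,g_t)$.

This gives a $k$-dimensional subspace however many eigenvalues the intervals contain. Make the intervals disjoint and move each eigenvalue in them to the midpoint of its interval. The Hessian changes by at most $\varepsilon\Lambda/2$. The projections of $g_t$ onto the intervals become at most $k$ eigenvectors, which together carry energy at least $1-\varepsilon$.

An interval around zero cannot distinguish the small eigenvalues of an ill-conditioned problem. We therefore also use the *relative band*
$$B_\varepsilon(\lambda)=\{x:|x-\lambda|\le\varepsilon|\lambda|\},\qquad\lambda\neq0 .$$

### 3.3 Step-Length Rules

Backtracking (Armijo, 1966) has parameters $\alpha^{(0)}>0$ and $\beta,c_1\in(0,1)$. It takes the first $\alpha$ in the sequence $\alpha^{(0)},\alpha^{(0)}\beta,\alpha^{(0)}\beta^2,\dots$ for which
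$$\mathcal L(\theta_t-\alpha g_t)\le\mathcal L(\theta_t)-c_1\alpha\|g_t\|^2.\tag{1}$$
If the gradient is $L$-Lipschitz on a convex set containing the iterates and trial points, then
$$\alpha_t\ge\alpha_{\min}:=\min\{\alpha^{(0)},\,2\beta(1-c_1)/L\}.$$
Backtracking thus uses at most $1+\log_{1/\beta}(\alpha^{(0)}/\alpha_{\min})$ step sizes. On a quadratic with Hessian $H$, condition (1) reads
$$\alpha\,\frac{g_t^\top Hg_t}{\|g_t\|^2}\le2(1-c_1).\tag{2}$$

## 4. Results

### 4.1 Setup

All results concern unrestricted, full-batch GD. Throughout, $\varepsilon\in(0,1)$.

**Assumption 1 (Smoothness).** On a convex set containing the iterates, $\|\nabla^2\mathcal L\|\le\Lambda$ and $\nabla^2\mathcal L$ is $M$-Lipschitz in operator norm. Also, $\alpha_t\ge1/\Lambda$ for all $t$.

The last condition can be met by enlarging $\Lambda$ whenever the steps are bounded away from zero.

**Assumption 2 (Sufficient decrease).** The steps satisfy (1) and $\alpha_t\le\alpha_{\max}$, and $\Delta:=\mathcal L(\theta_0)-\inf_t\mathcal L(\theta_t)$ is finite.

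The mean relative drift of the Hessian is bounded by
$$\delta_T=\frac{M}{\Lambda T}\sum_{t<T}\|\theta_{t+1}-\theta_t\|.$$
Under Assumption 2, summing (1) and applying Cauchy–Schwarz gives
$$\delta_T\le\frac M\Lambda\sqrt{\frac{\alpha_{\max}\Delta}{c_1T}}.\tag{3}$$

### 4.2 Smooth Losses

**Theorem 1 (Band count).** Let Assumption 1 hold.

(a) Suppose the numbers $1/\alpha_t$ lie in a union of $s_0$ points and $s_1$ intervals of length at most $\varepsilon\Lambda/5$, and put $s=s_0+s_1$. Then the number of iterations $t<T$ that are not $(2s_0+3s_1,\varepsilon)$-concentrated is at most
$$C\left(1+\frac{T}{\log(2+1/\delta_T)}\right),\qquad C=O\!\left(\frac{(s+1/\varepsilon)^3}{\varepsilon^{2}}\log^2\frac{2s}\varepsilon\right).$$
The fraction is read as $0$ when $\delta_T=0$.

(b) If the step $\alpha$ is constant, all but $O(\varepsilon^{-5}(1+T\delta_T))$ iterations $t<T$ are $(2,\varepsilon)$-concentrated, with the two intervals placed symmetrically about $1/\alpha$.

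The implied constants are absolute.

The case $s_1=0$ is the count $2s$ of the title. The theorem assumes neither convexity nor descent, and the steps may depend on the trajectory in any way.

**Corollary 2 (Descent methods).** Let Assumptions 1 and 2 hold, with steps taking $s$ values. Then all but $O(T/\log T)$ of the first $T$ iterations are $(2s,\varepsilon)$-concentrated. For backtracking, $2s$ may be replaced by $2\log_{1/\beta}(5/\varepsilon)+5$. The implied constant depends only on $s$, $\varepsilon$, the backtracking parameters, and the constants in the two assumptions.

### 4.3 Analytic Losses

The loss of a tanh PINN is real-analytic for any depth, width, and finite collocation set, provided the differential equation is analytic in the solution and its derivatives. This includes the Poisson, heat, wave, and Burgers equations.

**Theorem 3 (Relative bands).** Let $\mathcal L$ be real-analytic. Suppose the iterates are bounded, $g_t\neq0$ for all $t$, the steps take $s$ values, and Assumption 2 holds. Let $\theta^\star=\lim_t\theta_t$, which exists, and put $H^\star=\nabla^2\mathcal L(\theta^\star)$.

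For every $\varepsilon$ there is a set of iterations of density one at which at most $2s$ relative bands $B_\varepsilon(\lambda)$ carry energy at least $1-\varepsilon$. Their centers are nonzero eigenvalues of $H^\star$, except possibly one, which is positive and of order $1/t$.

The limit may be degenerate, nonisolated, or a saddle. At the iterations in question, the DAS dimension at $\tau=1-\varepsilon$ is at most the number of eigenvalues in these bands.

**Corollary 4 (DAS dimension).** In Theorem 3, let the steps come from backtracking with $\beta=1/2$. Suppose that near $\theta^\star$, for some $\mu>0$,
$$0\le2\mu\bigl(\mathcal L-\mathcal L(\theta^\star)\bigr)\le\|\nabla\mathcal L\|^2 .\tag{4}$$
Suppose also that the nonzero eigenvalues of $H^\star$ are simple, and let $\kappa$ be the ratio of the largest to the smallest. Then, for every $\tau<1$,
$$k_t\le2\log_2\kappa+4$$
at all but $O(\log T)$ of the first $T$ iterations. The implied constant depends on $\tau$, the loss, and the trajectory.

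The hypotheses on $\theta^\star$ hold for a least-squares loss at a zero-residual point where the Jacobian has full row rank and distinct singular values. The bound on $k_t$ involves neither $p$ nor the number of residuals, except through $\kappa$.

### 4.4 Sharpness

**Theorem 5 (Lower bounds).** Consider backtracking with $\alpha^{(0)}=1$ and $\beta=1/2$.

(a) *The count.* For each $s\ge1$ and $c_1\in(0,1/2)$, there are a positive definite quadratic with $2s$ simple eigenvalues, a starting point, and $\tau<1$ such that $s$ step sizes are used and
$$k_t=2s>2\log_2\kappa+1\quad\text{for every }t.$$
For small $\varepsilon$, no iteration is $(2s-1,\varepsilon)$-concentrated.

(b) *The rate.* Let $c_1=1/4$ and $k\geq1$. There are $M,\Delta_0,c>0$ with the following property. For every large $T$, some smooth loss on $\mathbb R^{2k+2}$ and some $\theta_0$ satisfy Assumption 1 globally with $\Lambda=5$, as well as $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta_0$. The first $T$ iterations use three step sizes, and at least $cT/\log T$ of them are not $(k,\frac1{40k})$-concentrated.

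(c) *Analyticity.* For each $p$ and $c_1\le1/2$, there are a convex $C^\infty$ loss on $\mathbb R^p$, a convergent trajectory with $\alpha_t\equiv1$, and $\varepsilon>0$ such that, at every large $t$, at least $p/2$ relative bands are needed to carry energy $1-\varepsilon$.

## 5. Discussion

### 5.1 Scope of the Contribution

Long-run concentration on a few spectral bands requires no special structure in the network or the data. It holds in every dimension, and the number of bands is controlled by the set of step sizes. This answers the question of persistence at scale for bands, at fixed smoothness constants. Under the hypotheses of Corollary 4, it also determines the worst-case number of individual eigenvectors up to an additive constant.

### 5.2 Interpretation of the Results

With a constant step, Theorem 1(b) says that a band near zero can be accompanied only by a band near $2/\alpha$. This matches the split between bulk and edge of stability reported by Cohen et al. (2021) and Song et al. (2025). A line search adds roots to $q$ and so makes room for more bands. It is plausible that this causes the dependence on the line search seen by AliAhmad and Shukla, but we have not tested it on their runs.

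### 5.3 Limitations

The constant in Theorem 1(a) is too large to constrain a typical nonquadratic run of $10^4$ iterations. Theorem 5(b) shows that the logarithmic rate cannot be improved in general. The exceptional iterations may also account for much of the decrease in the loss.

A band can contain many eigenvalues. The time after which Theorem 3 and Corollary 4 apply may grow with $p$, so they do not bound $k_t$ at a fixed iteration as the network widens.

Nothing is claimed for mini-batch gradients, momentum, or trajectories that are themselves restricted to the DAS.

### 5.4 Open Questions

**What is the typical count?** The example in Theorem 5(a) is finely tuned. Backtracking may occupy fewer bands for generic spectra and starting points.

**Does restricted training obey a similar bound?** Projection onto the DAS makes the multiplier depend on the energy of each component, so the concavity argument does not apply.

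## Appendix A. Concentration on Bands

### A.1 Setting

Divide the loss by $\Lambda$ and multiply the steps by $\Lambda$. The iterates and the ratio $M/\Lambda$ are unchanged, so we may take $\Lambda=1$. Put
$$\gamma=\varepsilon/5,\qquad\sigma_t=1/\alpha_t\in(0,1],\qquad d_t=M\|\theta_{t+1}-\theta_t\|.$$
Let $\bar H_t$ be the average Hessian on the segment from $\theta_t$ to $\theta_{t+1}$. Then
$$g_{t+1}=\alpha_t(\sigma_tI-\bar H_t)g_t.\tag{5}$$

**Lemma 6 (Change of Hessian).** Suppose $k$ intervals carry energy at least $1-\varepsilon/4$ for $(H,g)$, and $\|H'-H\|\le\gamma\sqrt\varepsilon/(2k)$. Then their $\gamma$-neighborhoods carry energy at least $1-\varepsilon$ for $(H',g)$.

*Proof.* Let $E(\cdot)$ denote the spectral projectors of $H$. Let $E'$ be the spectral projector of $H'$ onto the complement of the neighborhoods. The $\sin\theta$ theorem (Davis and Kahan, 1970) gives $\|E'E(J)\|\le\|H'-H\|/\gamma$ for each of the intervals $J$. Split $g$ into $k$ orthogonal pieces lying spectrally in these intervals and a remainder of norm at most $\frac12\sqrt\varepsilon\|g\|$. Then $\|E'g\|\le\sqrt\varepsilon\|g\|$. ∎

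Let $Z\subset[0,1]$ be the union of the points and closed intervals in Theorem 1(a). Call the components of $\mathbb R\setminus Z$ *gaps*. There are two unbounded gaps and at most $s-1$ bounded ones.

Partition $[-1,1]$ into intervals, called *bins*, by cutting at the multiples of $\gamma$ and at the boundary points of $Z$. There are at most $B=\lceil2/\gamma\rceil+2s+2$ bins. The interior of each lies in $Z$ or in one gap.

An *obstruction* is one of the following configurations:

- three bins $I_1<J<I_2$ in one bounded gap, with $J$ at distance at least $\gamma$ from both $I_1$ and $I_2$;
- two bins $I_1,J$ in one unbounded gap, at distance at least $\gamma$, with $J$ farther from $Z$.

We call the bins $I_j$ the *flanks*. There are at most $B^3$ obstructions.

### A.2 Windows with a nearly constant Hessian

**Lemma 7 (One flank is dominated).** Let $q(\lambda)$ be a product of $m$ factors $\sigma-\lambda$, each with $\sigma\in Z$. For an obstruction, put $Q=\inf_J|q|$. Then $Q\ge\gamma^m$, and some flank $I$ satisfies
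$$\sup_I|q|\le Qe^{-m\gamma^2/8}.$$

*Proof.* The bin $J$ is at distance at least $\gamma$ from $Z$, which gives the first claim. Note also that $|\sigma-\lambda|\le2$ on $[-1,1]$.

In an unbounded gap, take $x\in I_1$ and $y\in J$. Each factor satisfies
$$|\sigma-y|\ge|\sigma-x|+\gamma\ge(1+\gamma/2)|\sigma-x|\ge e^{\gamma^2/8}|\sigma-x|.$$

In a bounded gap, $U=\log|q|$ satisfies $U''=-\sum(\sigma-\lambda)^{-2}\le-m/4$. Let $x_j$ maximize $|q|$ on the closure of $I_j$, and let $y$ minimize it on the closure of $J$. Strong concavity gives
$$U(y)\ge\min_jU(x_j)+\frac m8(y-x_1)(x_2-y)\ge\min_jU(x_j)+\frac{m\gamma^2}8.\qquad∎$$

Define
$$\eta=\frac{\varepsilon}{4B},\qquad\zeta=\frac{\gamma\eta}{32},\qquad m_0=\Bigl\lceil\frac8{\gamma^2}\log\frac8\eta\Bigr\rceil,\qquad N_0=B^3m_0.$$

**Lemma 8 (Window bound).** Consider a window of at most $n$ consecutive iterations on which $\sum d_t\le\zeta^n$. At most $N_0$ of them fail to be $(2s_0+3s_1,\varepsilon)$-concentrated.

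*Proof.* Let $H$ be the Hessian at the start of the window, with spectral projectors $E(\cdot)$. Throughout the window, $H_t$ and $\bar H_t$ are within $\zeta^n$ of $H$. When $g_t\ne0$, call a bin *heavy at $t$* if it carries energy at least $\eta$ for $(H,g_t)$. An obstruction *occurs at $t$* if all its bins are heavy at $t$.

*Iterations with no obstruction.* In a bounded gap, every heavy bin is then within distance $\gamma$ of the leftmost or the rightmost heavy bin. Two intervals of length $3\gamma$ therefore cover all heavy bins of that gap. In an unbounded gap, one such interval suffices. The bins inside $Z$ are covered by its $s_1$ intervals.

In total we have used at most $2(s-1)+2+s_1=2s_0+3s_1$ intervals. The remaining bins carry energy at most $B\eta=\varepsilon/4$. Since $\zeta^n\le\gamma\sqrt\varepsilon/(6s)$, Lemma 6 applies and gives intervals of length at most $5\gamma=\varepsilon$ for $(H_t,g_t)$. The iteration is concentrated.

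*Each obstruction occurs at most $m_0$ times.* Suppose it occurs at $t$, and let $t+m$ lie in the window, with $m\ge m_0$. Put $y=g_t/\|g_t\|$ and $q(\lambda)=\prod_{j=t}^{t+m-1}(\sigma_j-\lambda)$. By (5), $g_{t+m}$ is a positive multiple of
$$y'=(\sigma_{t+m-1}I-\bar H_{t+m-1})\cdots(\sigma_tI-\bar H_t)\,y.$$
Each factor has norm at most $2$. Replacing the matrices $\bar H_j$ by $H$ one at a time, and using $Q\ge\gamma^m$, gives
$$\|y'-q(H)y\|\le m2^{m-1}\zeta^n\le(4\zeta/\gamma)^nQ\le\eta Q/8.$$
Since $J$ is heavy at $t$, we have $\|y'\|\ge Q\sqrt\eta-\eta Q/8\ge Q\sqrt\eta/2$. For the flank $I$ of Lemma 7,
$$\|E(I)y'\|\le Qe^{-m\gamma^2/8}+\eta Q/8\le\eta Q/4.$$
Thus $I$ carries energy at most $\eta/4$ at time $t+m$, and the obstruction does not occur then. Summing over obstructions proves the lemma. ∎

### A.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(a).* Take $C=8(N_0+1)\log(1/\zeta)$, which has the stated order. If $\delta_T=0$, apply Lemma 8 to the whole run. If $\delta_T>\zeta^2$, then $\log(2+1/\delta_T)\le3\log(1/\zeta)$ and the claimed bound exceeds $T$.

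Otherwise put
$$n=\Bigl\lfloor\frac{\log(1/\delta_T)}{2\log(1/\zeta)}\Bigr\rfloor\ge1,$$
so that $\delta_T\le\zeta^{2n}$. Divide the run into $\lceil T/n\rceil$ windows of length at most $n$. Since $\sum_{t<T}d_t=T\delta_T$, at most $T\zeta^n$ windows violate the hypothesis of Lemma 8. The number of exceptional iterations is therefore at most
$$N_0(T/n+1)+nT\zeta^n\le N_0+(N_0+1)T/n.$$
Finally, $n\ge\log(2+1/\delta_T)/(8\log(1/\zeta))$. ∎

*Proof of Theorem 1(b).* We use the classical monotonicity of the Rayleigh quotient in the power method. Put $A_t=\sigma I-\bar H_t$. Let $R_t\le4$ and $V_t$ be the mean and variance of $(\sigma-\lambda)^2$ under the energy scores of $(\bar H_t,g_t)$.

If $g_{t+1}=0$, then $V_t=0$ and all later iterations are concentrated by definition. Otherwise (5) gives
$$\frac{\|A_tg_{t+1}\|^2}{\|g_{t+1}\|^2}=R_t+\frac{V_t}{R_t}\ge R_t+\frac{V_t}4.$$
Also $\|A_{t+1}^2-A_t^2\|\le4(d_t+d_{t+1})$. Hence $R_{t+1}\ge R_t+V_t/4-4(d_t+d_{t+1})$, and
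$$\sum_{t<T-1}V_t\le16+32T\delta_T.$$

If $V_t\le\varepsilon\gamma^4/4$, Chebyshev's inequality shows that the two intervals of radius $\gamma$ about $\sigma\pm\sqrt{R_t}$ carry energy at least $1-\varepsilon/4$. If also $d_t\le\gamma\sqrt\varepsilon/4$, Lemma 6 transfers this from $\bar H_t$ to $H_t$. By Markov's inequality, these two conditions fail at $O(\varepsilon^{-5}(1+T\delta_T))$ iterations. ∎

*Proof of Corollary 2.* Combine Theorem 1(a), with $s_1=0$, and (3). For backtracking, cover the inverse steps up to $\varepsilon\Lambda/5$ by one interval. The remaining ones form part of a geometric progression in $(\varepsilon\Lambda/5,\Lambda]$, so there are at most $1+\log_{1/\beta}(5/\varepsilon)$ of them. ∎

## Appendix B. Resolving the Bulk

### B.1 Setting

Assume the hypotheses of Theorem 3. Estimates along the trajectory are for large $t$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the loss and the trajectory.

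Bounded sequences satisfying (1) on an analytic loss converge (Absil et al., 2005). The limit is critical because $\sum\|g_t\|^2<\infty$. Normalize $\theta^\star=0$ and $\mathcal L(0)=0$, and put $f_t=\mathcal L(\theta_t)>0$. Then $\|g_t\|^2\lesssim f_t-f_{t+1}$.

The Łojasiewicz inequality gives $\|g_t\|\gtrsim f_t^{1-\vartheta}$ for some $\vartheta\in(0,1)$. For $0<a\le1$, concavity gives $f_t^a-f_{t+1}^a\gtrsim f_t^{a-1}\|g_t\|^2$. Summing, we obtain
$$\sum_tf_t^{a-1}\|g_t\|^2<\infty\quad\text{for all }a>0,\qquad\|\theta_t\|\lesssim\sum_{j\ge t}\|g_j\|\lesssim f_t^\vartheta.\tag{6}$$

Write $\theta=(u,v)\in\ker H^\star\oplus\operatorname{range}H^\star$. The implicit function theorem gives an analytic map $h$ with $\nabla_v\mathcal L(u,h(u))=0$, $h(0)=0$, and $Dh(0)=0$. Put
$$\varphi(u)=\mathcal L(u,h(u)),\qquad w=v-h(u),\qquad\varphi_t=\varphi(u_t).$$
Then $\varphi$ is analytic, $\varphi=O(\|u\|^3)$, and
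$$\nabla\mathcal L(u,h(u))=(\nabla\varphi(u),0).\tag{7}$$
Taylor expansion in $v$ gives
$$\mathcal L=\varphi+O(\|w\|^2),\qquad\nabla\mathcal L=(\nabla\varphi,H^\star w)+O(\|\theta\|\|w\|).\tag{8}$$
In particular, $\|g_t\|\asymp\|\nabla\varphi(u_t)\|+\|w_t\|$.

**Lemma 9 (Two regimes).** One of the following holds.

(i) $f_t$ decays geometrically, and $\nabla_u\mathcal L(\theta_t)=o(\|g_t\|)$.

(ii) $\varphi_t/f_t\to1$, and $\|g_t\|^2=o(f_t)$.

*Proof.* For $j\ge t$ we have $\|g_j\|^2\lesssim f_t$, and $\nabla^2\varphi(0)=0$. Hence $\nabla\varphi(u_{t+j})=\nabla\varphi(u_t)+o(\sqrt{f_t})$ for each fixed $j$. Summing the decrease over $n$ steps gives
$$f_t\gtrsim n\|\nabla\varphi(u_t)\|^2-o(f_t),$$
with an implied constant independent of $n$. Since $n$ is arbitrary, $\|\nabla\varphi(u_t)\|^2=o(f_t)$. It follows that $\varphi_{t+1}-\varphi_t=o(f_t)$.

Put $\xi_t=\varphi_t/f_t$. By (8),
$$|1-\xi_t|\lesssim\|g_t\|^2/f_t\lesssim1-f_{t+1}/f_t.$$
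Thus $\xi_t$ is bounded, and $f_t/f_{t+1}\ge1+c|1-\xi_t|$ for some $c>0$. From $\xi_{t+1}=(f_t/f_{t+1})(\xi_t+o(1))$ we get
$$|\xi_{t+1}|\ge|\xi_t|+c|\xi_t|\,|1-\xi_t|-o(1).$$
So $|\xi_t|$ crosses each level other than $0$ and $1$ downward only finitely often, and therefore converges. The same inequality then forces $\xi_t\to0$ or $\xi_t\to1$.

If $\xi_t\to0$, then $f_t\lesssim\|w_t\|^2\lesssim\|g_t\|^2$. This gives geometric decay and $\nabla\varphi(u_t)=o(\|g_t\|)$, so (i) follows from (8). If $\xi_t\to1$, then $f_t/f_{t+1}\to1$, which gives (ii). ∎

### B.2 The slow regime

Where $\varphi(u)>0$, write
$$r=\|u\|,\qquad e=u/r,\qquad z=r\nabla\varphi/\varphi,$$
and let $z^\perp$ be the part of $z$ orthogonal to $e$. We use two facts about analytic functions near the origin, from Kurdyka et al. (2000, Lemma 4.3 and Proposition 4.2).

- **(K1)** $\|z\|\ge c_\varphi$ for some $c_\varphi>0$.
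- **(K2)** There is a finite set $\mathcal E$ of positive rationals with the following property. For each $\epsilon_0>0$, the set $W=\{\epsilon_0\|z^\perp\|\le|z^\top e|\}$ is, near $0$, a disjoint union of sets $W_\ell$ with $\ell\in\mathcal E$. On $W_\ell$ we have $\varphi\asymp r^\ell$ and $|z^\top e-\ell|\le r^\delta$, for some $\delta>0$.

**Lemma 10 (The reduced gradient is radial on average).** In regime (ii), there is $\ell\ge3$ such that $b_t=\|z_t-\ell e_t\|$ satisfies
$$\sum_tb_t^2/t<\infty,\qquad\text{and}\qquad\varphi_t/r_t^2\asymp1/t.$$

*Proof.* In this regime $\|w_t\|^2\lesssim\|g_t\|^2=o(f_t)$ and $f_t\lesssim r_t^3$. Hence $\|\theta_t\|\asymp r_t$, and (8) gives
$$u_{t+1}-u_t=-\alpha_t\nabla\varphi(u_t)+O(r_t\|g_t\|)=o(r_t).$$
Put $\omega_t=\alpha_t\varphi_t/r_t^2$. Taylor expansion and the inequality $-\log x\ge1-x$ give
$$\log r_{t+1}-\log r_t=-\omega_tz_t^\top e_t+O\bigl(\|g_t\|+\|g_t\|^2/r_t^2\bigr),\tag{9}$$
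$$\log\varphi_t-\log\varphi_{t+1}\ge\omega_t\|z_t\|^2-O\bigl(r_t\|g_t\|^2/f_t\bigr).$$
The errors are summable by (6), since $f_t^{1/3}\lesssim r_t\lesssim f_t^\vartheta$. For any $l>0$, the quantity $F_t^{\,l}=\log(r_t^l/\varphi_t)$ therefore satisfies
$$F_{t+1}^{\,l}-F_t^{\,l}\ge\omega_t\bigl(\|z_t\|^2-l\,z_t^\top e_t\bigr)-(\text{a summable term}).\tag{10}$$

Choose $l_0$ larger than $1/\vartheta$ and every element of $\mathcal E$, and take $\epsilon_0=c_\varphi/(2l_0)$ in (K2). Outside $W$, (K1) gives $|z^\top e|\le\|z\|^2/(2l_0)$. For $l\le l_0$, the bracket in (10) is then at least $\|z\|^2/2\gtrsim\|z-le\|^2$.

If $W$ were visited only finitely often, $F_t^{\,l_0}$ would be bounded below. This would give $f_t\lesssim r_t^{l_0}\lesssim f_t^{\vartheta l_0}$, contradicting $f_t\to0$. Let $\ell$ be the smallest exponent for which $W_\ell$ is visited infinitely often. Since $\varphi=O(r^3)$, we have $\ell\ge3$.

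At late visits to $W$,
$$\|z_t\|^2-\ell z_t^\top e_t=b_t^2+\ell(z_t^\top e_t-\ell)\ge b_t^2-\ell r_t^\delta.$$
By (K1), $\omega_tr_t^\delta\lesssim\omega_t\|z_t\|^2r_t^\delta\lesssim f_t^{\vartheta\delta-1}\|g_t\|^2$, which is summable. Thus, inside and outside $W$, the increment of $F_t^{\,\ell}$ is at least $c\,\omega_tb_t^2$ minus a summable term, for some $c>0$.

The sequence $F_t^{\,\ell}$ is bounded along the visits to $W_\ell$. It therefore converges, and $\sum\omega_tb_t^2<\infty$. In particular, $\omega_t\asymp r_t^{\ell-2}$.

Finally, $|z_t^\top e_t-\ell|\le1+b_t^2$. By (9), there is an absolutely summable sequence $\iota_t$ such that
$$-(\ell+1)\omega_t\le\log r_{t+1}-\log r_t-\iota_t\le-(\ell-1)\omega_t.$$
Put $Y_t=r_t^{2-\ell}\exp\bigl((\ell-2)\sum_{j<t}\iota_j\bigr)\asymp1/\omega_t$. Then $\log Y_{t+1}-\log Y_t\asymp1/Y_t\to0$, so $Y_{t+1}-Y_t\asymp1$. Hence $\omega_t\asymp1/t$. ∎

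**Lemma 11 (A radial gradient is close to an eigenvector).** Let $\ell\geq3$. Consider any sequence $u\to0$ with $\varphi(u)>0$ and $z-\ell e\to0$. Along it there are vectors $y=e+o(1)$ such that
$$\frac{r^2}{\varphi}\nabla^2\varphi\;y=\ell(\ell-1)y+o(1).$$

*Proof.* Put
$$D(u)=\min_y\Bigl\{\|y-e\|+\bigl\|(r^2/\varphi)\nabla^2\varphi\;y-\ell(\ell-1)y\bigr\|\Bigr\}.$$
On a small ball, this function is globally subanalytic. If the claim fails, then for some $c>0$ the subanalytic set
$$\{(u,b):\varphi(u)>0,\ D(u)\ge c,\ b=\|z-\ell e\|\}$$
has $(0,0)$ in its closure. By curve selection, it contains an analytic arc tending to that point (see van den Dries and Miller, 1996).

Parametrize the arc by $r$. Then $u(r)$, $\varphi(u(r))$, and $\nabla\varphi(u(r))$ are convergent Puiseux series, and may be differentiated term by term. In particular, $e$ and $u'(r)$ tend to the same unit vector $e_0$, and $\varphi\sim ar^l$ for some $a>0$ and $l$. Moreover,
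$$l=\lim\frac r\varphi\frac{d\varphi}{dr}=\lim z^\top u'=\ell.$$
Hence $\nabla\varphi=(\varphi/r)z=\ell ar^{\ell-1}(e_0+o(1))$. Differentiating gives
$$\nabla^2\varphi\;u'=\ell(\ell-1)ar^{\ell-2}(e_0+o(1)).$$
The choice $y=u'$ shows that $D\to0$ along the arc, a contradiction. ∎

### B.3 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Assumption 1 holds on a ball containing the iterates, so Corollary 2 applies. Choose $\varepsilon'<\varepsilon/2$ with $\varepsilon'\Lambda$ less than half the smallest distance between distinct eigenvalues of $H^\star$.

Since $H_t\to H^\star$, the spectrum of $H_t$ forms clusters whose projectors converge to the eigenprojectors of $H^\star$. For large $t$, an interval of length $\varepsilon'\Lambda$ meets at most one cluster. Thus, on a set of density one, at most $2s$ eigenspaces of $H^\star$ contain a fraction $1-\varepsilon'-o(1)$ of $\|g_t\|^2$.

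It suffices to place each of these components of $g_t$, up to an error $o(\|g_t\|)$, in a single relative band of $H_t$. For a nonzero eigenvalue $\lambda$ of $H^\star$, the band $B_\varepsilon(\lambda)$ does this. The kernel component $\nabla_u\mathcal L(\theta_t)$ is negligible in regime (i).

Consider regime (ii). Both $\sum b_t^2/t$ and $\sum\|w_t\|$ are finite. By Kronecker's lemma, the averages of $b_t^2+t\|w_t\|$ tend to zero. Hence $b_t\to0$ and $t\|w_t\|\to0$ along a set of density one, to which we now restrict.

Let $y_t$ be given by Lemma 11, and put
$$x_t=(y_t,Dh(u_t)y_t)=(e_t,0)+o(1),\qquad\lambda_t=\ell(\ell-1)\varphi_t/r_t^2\asymp1/t.$$
Differentiating (7) gives
$$\nabla^2\mathcal L(u_t,h(u_t))\,x_t=(\nabla^2\varphi(u_t)y_t,0)=\lambda_t(x_t+o(1)).$$
The matrix on the left differs from $H_t$ by $O(\|w_t\|)=o(\lambda_t)$. Hence $\|(H_t-\lambda_tI)x_t\|=o(\lambda_t)$. The spectral component of $x_t$ outside $B_\varepsilon(\lambda_t)$ is therefore $o(1)$, and so is that of $(e_t,0)$.

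By (8) and $b_t\to0$,
$$\nabla_u\mathcal L(\theta_t)=\|\nabla\varphi(u_t)\|\,e_t+o(\|g_t\|).$$
So the kernel component lies in $B_\varepsilon(\lambda_t)$, up to an error $o(\|g_t\|)$. ∎

*Proof of Corollary 4.* Condition (4) gives $H^\star\succeq0$ and excludes regime (ii). Let $\lambda_-$ and $\lambda_+$ be the smallest and largest nonzero eigenvalues of $H^\star$. By Lemma 9(i),
$$R_t:=\frac{g_t^\top H^\star g_t}{\|g_t\|^2}\in[\lambda_--o(1),\,\lambda_+].$$

A trial step $\alpha\le\alpha^{(0)}$ is accepted exactly when $\alpha(R_t+o(1))\le2(1-c_1)$. A step used infinitely often is therefore at most $2(1-c_1)/\lambda_-$. Unless it equals $\alpha^{(0)}$, its double is rejected infinitely often, so it is at least $(1-c_1)/\lambda_+$. Thus the steps used infinitely often either reduce to $\alpha^{(0)}$ or lie in an interval with endpoint ratio $2\kappa$. After finitely many iterations, at most $s\le\log_2\kappa+2$ step sizes occur.

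By (6), $\sum_{j\ge t}d_j$ decays geometrically. For some $c>0$ and all large $t$, Lemma 8 therefore applies to the window of length $\lfloor ct\rfloor$ starting at $t$. Apart from an initial segment, $O(\log T)$ such windows cover the first $T$ iterations. Hence all but $O(\log T)$ iterations are $(2s,\varepsilon')$-concentrated.

Take $\varepsilon'<1-\tau$ small enough to separate the clusters, as in the preceding proof. The cluster at zero carries energy $o(1)$, and every other cluster is a single eigenvalue. At every late concentrated iteration, $k_t\le2s$. ∎

### B.4 Correspondence with Kurdyka et al. (2000) and Choi and Hung (2024)

The control function $\varphi/r^\ell$ and the use of (K2) are due to Kurdyka et al. The reduction to $\ker H^\star$, the two regimes, and the rate $r_t\asymp t^{-1/(\ell-2)}$ have continuous-time counterparts in Choi and Hung. Lemmas 9 and 10 adapt these arguments to steps under which the stiff components may oscillate. They serve here, together with Lemma 11, to locate the gradient within the vanishing part of the spectrum.

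## Appendix C. Lower Bounds

### C.1 The count

*Proof of Theorem 5(a).* Let $\sigma_j=2^{j-1}$ for $1\le j\le s$, and put $q(\lambda)=\prod_j(1-\lambda/\sigma_j)$. For small $\delta>0$, the equation $|q(\lambda)|=\delta^s$ has two solutions $\lambda_j^\pm$ near each $\sigma_j$, with $|\lambda_j^\pm-\sigma_j|\asymp\delta^s$.

Take the quadratic with these $2s$ eigenvalues. Start where the gradient has coordinate $\delta^{j-1}$ at both $\lambda_j^+$ and $\lambda_j^-$.

Suppose the steps $1/\sigma_1,\dots,1/\sigma_{j-1}$ have been taken. The coordinates of pair $i$ are then of order $\delta^{s+i-1}$ for $i<j$, and of order $\delta^{i-1}$ for $i\ge j$. Pair $j$ dominates, so the Rayleigh quotient tends to $\sigma_j$ as $\delta\to0$. Since $1<2(1-c_1)<2$, condition (2) rejects every trial step larger than $1/\sigma_j$ and accepts $1/\sigma_j$.

After $s$ steps, every coordinate has been multiplied by $\pm\delta^s$. The scores and the steps are therefore periodic, and all $2s$ scores stay bounded away from zero. This proves the claims for $\tau$ close to $1$ and $\varepsilon$ small. Finally, $\kappa\to2^{s-1}$ as $\delta\to0$. ∎

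### C.2 The rate

*Proof of Theorem 5(b).* We construct a cycle of length $O(\log T)$. In it, many small components grow together, decay, and are then reset by a small perturbation of the loss.

Put $K=2k$, $\nu=T^{-1/2}$, and $n=\lceil\log(1/\nu)/\log(5/4)\rceil$. Let $\lambda_1,\dots,\lambda_K$ be equally spaced from $9/4$ to $11/4$. For $\theta=(u,x,v)\in\mathbb R\times\mathbb R\times\mathbb R^K$, begin with
$$\mathcal L_0=-\nu u+2x^2+\tfrac12\sum_i\lambda_iv_i^2.$$
Start at $u_0=0$, with
$$4x_0=\frac{\sqrt3\,\nu}{(-3)^n},\qquad\lambda_iv_{0,i}=\frac{\nu}{2\sqrt K\,(1-\lambda_i)^n}.$$
Both $x_0$ and $v_0$ are $O(\nu^2)$. By (2), a step $\alpha$ is accepted exactly when
$$g^\top\Bigl(\nabla^2\mathcal L_0-\frac3{2\alpha}I\Bigr)g\le0.\tag{11}$$

*Growth.* Under unit steps, the squared norms of the $x$ and $v$ parts of the gradient are at most $\nu^2/3$ and $\nu^2/4$ for $t<n$. For $\alpha=1$, the left side of (11) is at most
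$$\nu^2\bigl(-\tfrac32+\tfrac56+\tfrac5{16}\bigr)<0.$$
So the first $n$ steps are unit steps. At time $n$, the squared gradient coordinates are $\nu^2$ in $u$, $3\nu^2$ in $x$, and $\nu^2/(4K)$ in each $v_i$. Each $\lambda_i$ carries energy $1/(17K)$.

*Decay.* While the squared $x$ coordinate of the gradient is $3\nu^2$, condition (11) fails for $\alpha=1$. It holds for $\alpha=1/2$, because the $u$ and $x$ terms cancel and every $\lambda_i<3$. A half step changes the sign of $x$ and multiplies each $|v_i|$ by at most $3/8$. The next $n$ steps are thus half steps, and $v_{2n}=O(\nu^2)$.

*Reset.* Let $b$ have zero $u$ coordinate and be such that a step of length $1/4$ along $-g'$, where $g'=\nabla\mathcal L_0(\theta_{2n})+b$, returns $(x,v)$ to $(x_0,v_0)$. A quarter step on $\mathcal L_0$ annihilates $x$, so $b=O(\nu^2)$. For $\alpha\le1$,
$$\mathcal L_0(\theta_{2n}-\alpha g')-\mathcal L_0(\theta_{2n})+\tfrac14\alpha\|g'\|^2=3\nu^2\alpha(2\alpha-1)+O(\nu^3).\tag{12}$$

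Let $\chi$ be a smooth cutoff that equals $1$ near $0$ and is supported in the ball of radius $1/10$. With $y=\theta_{2n}-g'/2$, add to the loss the two bumps
$$b^\top(\theta-\theta_{2n})\,\chi\Bigl(\frac{\theta-\theta_{2n}}\nu\Bigr)+C_0\nu^3\chi\Bigl(\frac{\theta-y}\nu\Bigr).$$
The first changes the gradient at $\theta_{2n}$ to $g'$ and leaves the value there unchanged. For a large constant $C_0$, the second makes the half step fail. By (12), the unit step also fails and the quarter step succeeds.

The state has now returned to its initial value, translated in $u$. Repeat the bumps with this translation.

The bumps affect no other examined point. Indeed, every iterate and trial point has $u\in(\nu/4)\mathbb Z$. Apart from the centers themselves, the only such points that share a $u$ coordinate with a center are rejected unit trials of the decay phase. These have $|x|=3\sqrt3\,\nu/4$, whereas the centers have $|x|=\sqrt3\,\nu/4+O(\nu^2)$.

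*Regularity.* The bumps have disjoint supports, and their derivatives of order $j$ are $O(\nu^{3-j})$. Replace $-\nu u$ by $-\psi(\nu u)$, where $\psi$ is smooth and compactly supported and equals the identity on $[-1,3]$. This does not affect the first $T$ iterations.

For large $T$, the resulting loss has Hessian norm at most $5$. Its third derivative and $\mathcal L(\theta_0)-\inf\mathcal L$ are bounded independently of $T$. A quarter step always satisfies (1) on such a loss, so $\alpha_t\ge1/4$ for all $t$.

*Counting.* At each time $n+j(2n+1)<T$, every $\lambda_i$ carries energy $1/(17K)$. An interval of length $5/(40k)$ contains at most one $\lambda_i$. Any $k$ such intervals therefore miss energy at least $k/(17K)=1/34>1/(40k)$. There are $\Omega(T/\log T)$ such times. ∎

### C.3 Analyticity

*Proof of Theorem 5(c).* For real $t\ge t_0$, with $t_0$ large, and $1\le i\le p$, put
$$G_i(t)=\frac{\exp\bigl(\frac12\sin(\log t+2\pi i/p)\bigr)}{t\log^2t},\qquad X_i(t)=\int_t^\infty G_i.$$
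Define $f_i=0$ on $(-\infty,0]$, and $f_i'(X_i(t))=X_i(t)-X_i(t+1)$. Then
$$f_i''(X_i(t))=1-\frac{G_i(t+1)}{G_i(t)}=\frac{1-\frac12\cos(\log t+2\pi i/p)+o(1)}{t}.$$
Differentiation in $x$ acts as $-G_i^{-1}\,d/dt$. Each derivative of $f_i$ is thus bounded by a power of $\log t$ divided by $t$, so $f_i$ is $C^\infty$ at $0$. Extend it smoothly to the right with $0\le f_i''\le1$.

On $\mathcal L=\sum_if_i(\theta_i)$, the unit step always satisfies (1). Started at $(X_i(t_0))_i$, GD visits the points $(X_i(t_0+j))_i$, which converge to $0$. The gradient coordinates differ by a factor of at most $\exp(1)+o(1)$, so eventually each score is at least $1/(8p)$.

No three of the numbers $\cos(a+2\pi i/p)$ coincide. By compactness, the spread of any three is bounded below uniformly in $a$. For small $\varepsilon$ and large $t$, a relative band therefore contains at most two eigenvalues, while all $p$ are needed to carry energy $1-\varepsilon$. ∎
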